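\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Sharp Sample Complexity for Tuning Gradient Descent\\ on Piecewise-polynomial Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step size of gradient descent can be learned from a sample of related tasks. For runs of at most $H$ iterations on piecewise-polynomial objectives with $d$ variables, $p$ boundaries and degree $\Delta$, Sharma (2025) states that $O(H^3\log(pd\Delta)/\epsilon^2)$ tasks suffice. We replace this bound with sharp ones. If the number of pieces is polynomial in $p\Delta$, the dimension plays no role and the sample complexity is $\Theta(H^3\log(p\Delta)/\epsilon^2)$. If the number of pieces is unrestricted, the stated bound is false, even for $C^1$ objectives. The worst case over all dimensions is $\Theta(H^3(\log(p\Delta)+\min\{p,H\log\Delta\})/\epsilon^2)$, and a schedule with $s$ free step sizes costs a further factor of $\Theta(s)$. For polynomials without boundaries, we show that the cubic dependence on $H$ is necessary exactly when the degree is at least three. Finally, we go below these worst-case rates. If the best step size converges within an unknown number $T$ of iterations, then $H^3/\epsilon^2$ can be replaced by $T^3/\epsilon^2+HT/\epsilon$, up to logarithmic factors, and both terms are needed.
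\end{abstract}

\section{Introduction}

The running time of gradient descent depends heavily on its step size, and for non-convex objectives there is rarely a formula for a good one. When many similar optimization problems have to be solved, one can try step sizes on past problems and keep the best. How many past problems are needed before this choice can be trusted on new ones?

Gupta and Roughgarden \cite{GR17} showed that $\tilde O(H^3/\epsilon^2)$ problems suffice for a class of smooth convex objectives. Here $H$ is the cap on the number of iterations and $\epsilon$ is the error allowed in the expected iteration count. Sharma \cite{Sha25} proposed to follow the iterates as piecewise-polynomial functions of the step size, which requires neither convexity nor smoothness. For objectives in $d$ variables with $p$ boundary polynomials and degree $\Delta$, Theorem 3.2 of that paper gives the bound $O(H^3\log(pd\Delta)/\epsilon^2)$, and Theorem 4.1 gives $H$ times this for a full schedule.

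We sharpen these bounds where they hold and correct them where they do not. Our results are as follows.

\begin{itemize}
\item We prove an upper bound that does not involve the dimension. If the boundaries cut space into at most $R$ pieces, then
\[
O\!\left(\frac{H^3}{\epsilon^2}\Big(\log((p+1)\Delta)+\min\{\log R,\,H\log\Delta\}\Big)\right)
\]
samples suffice for the step size (Theorem \ref{thm:upper}).
\item We prove a lower bound for every learning algorithm (Theorem \ref{thm:lower}). Once the parameters exceed absolute constants, it matches the upper bound up to a constant factor if $R$ is polynomial in $p\Delta$, or if $d$ is large. It matches up to a logarithmic factor whenever $\Delta\ge d$.
\item Both bounds are multiplied by $s$ for a schedule with $s$ free step sizes (Theorem \ref{thm:multi}). For $d=p=\Delta=H$, the sample complexity is $\Theta(H^4/\epsilon^2)$ for one step size and $\Theta(H^5/\epsilon^2)$ for a full schedule. Each exceeds the bound stated in \cite{Sha25} by a factor of $H/\log H$. Example \ref{ex:false} locates the gap in the earlier proof.
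\item For polynomial objectives, the bound $O(H^3\log\Delta/\epsilon^2)$ of \cite[Theorem 3.1]{Sha25} is correct. We show that it is tight for every $\Delta\ge3$, already in two variables (Theorem \ref{thm:poly}).
\item We give a learner that adapts to the running time $T$ of the best step size, and whose sample complexity is nearly linear in the cap $H$ for fixed $T$ (Theorem \ref{thm:adaptive}). A lower bound shows that its dependence on $T$ and $H$ is optimal up to logarithms (Theorem \ref{thm:adaptive-lower}).
\end{itemize}

\subsection{Related work}
We use the data-driven algorithm design model of \cite{GR17}. The closest lower bounds are those of Sharma \cite[Theorem L.2]{Sha26}, for possibly discontinuous piecewise-quadratic objectives in the plane. There, one step size shatters $\Omega(H\log k)$ objectives with $O(H+k)$ boundaries, and a schedule shatters $\Omega(H^2)$ objectives with $O(H)$ boundaries. These bounds amount to at most logarithmically many bits per hyperparameter and iteration. Our main construction reads $n$ bits per iteration with $O(n)$ boundaries. Appendix \ref{app:related} discusses further work and the origins of the techniques we use.

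\begin{algorithm}[t]
\caption{Gradient descent with step size $\eta$, cap $H$ and tolerance $\theta>0$}
\label{alg:gd}
\begin{algorithmic}[1]
\STATE $x_1\gets x$
\FOR{$t=1,\dots,H$}
\STATE stop if $\|\nabla f(x_t)\|<\theta$
\STATE $x_{t+1}\gets x_t-\eta\nabla f(x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Notation and preliminaries}

An instance $\pi=(x,f)$ consists of a starting point $x\in\R^d$ and an objective $f$. Its cost $\ell(\eta,\pi)$ is the iteration at which Algorithm \ref{alg:gd} stops, or $H$ if no stopping test succeeds. We use the update rule to define $x_t$ also after the algorithm has stopped. Step sizes range over a set $\cP\subseteq\R_{\ge0}$, and $\cL=\{\ell(\eta,\cdot):\eta\in\cP\}$. We write $\log$ for the binary logarithm. Implied constants are absolute unless we say otherwise.

\begin{definition}
For $\Delta\ge2$, the class $\cF(d,p,\Delta)$ consists of the functions on $\R^d$ of the form
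\[
f(x)=f_{\sigma(x)}(x),\qquad \sigma(x)=\big(\mathbf 1[b_1(x)\ge0],\dots,\mathbf 1[b_p(x)\ge0]\big),
\]
where the boundaries $b_k$ and the functions $f_\sigma$ are polynomials of degree at most $\Delta$. A piece is a nonempty level set of $\sigma(\cdot)$. We set $\nabla f(x)=\nabla f_{\sigma(x)}(x)$.
\end{definition}

\noindent Thus $p$ counts boundary polynomials, as it does in the proofs of \cite{Sha25}. We let $R$ denote an upper bound on the number of pieces of the objectives under consideration. Our upper and lower bounds are expressed through
\[
\lambda=\log((p+1)\Delta),\qquad
\begin{aligned}
\Lambda^+_t&=\lambda+\min\{\log R,\ t\log\Delta\},\\
\Lambda^-_t&=\lambda+\min\Big\{p,\ \log\tbinom{d+\Delta}{d},\ t\log\Delta\Big\}.
\end{aligned}
\]

\paragraph{Learning theory background.}
For a distribution $\cD$ over instances, let $\bar\ell(\eta)=\mathbb E_{\pi\sim\cD}\,\ell(\eta,\pi)$. We say that $m$ samples give \emph{$(\epsilon,\delta)$-uniform convergence} if, for every $\cD$, with probability at least $1-\delta$ the average cost of every $\eta\in\cP$ on $m$ independent instances is within $\epsilon$ of $\bar\ell(\eta)$. An \emph{$(\epsilon,\delta)$-learner} returns $\hat\eta\in\cP$ with $\bar\ell(\hat\eta)\le\inf_{\cP}\bar\ell+\epsilon$ with probability at least $1-\delta$. Under $(\epsilon,\delta)$-uniform convergence, minimizing the sample average is a $(2\epsilon,\delta)$-learner.

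The pseudo-dimension $\Pdim(\cL)$ is the largest $N$ for which there are instances $\pi_j$ and thresholds $r_j$ such that $(\mathbf 1[\ell(\eta,\pi_j)>r_j])_{j\le N}$ takes all $2^N$ values as $\eta$ varies. We use the following standard results.

\begin{theorem}[see \cite{AB99,LLS01}]\label{thm:standard}
(a) $O(\frac{H^2}{\epsilon^2}(\Pdim(\cL)+\log\frac1\delta))$ samples give $(\epsilon,\delta)$-uniform convergence for any class $\cL$ with values in $[0,H]$.

(b) Let $\epsilon,\delta<1/100$. Learning a class of binary classifiers of VC dimension $K\ge2$ to excess error $\epsilon$ with confidence $1-\delta$ requires $\Omega((K+\log\frac1\delta)/\epsilon^2)$ examples. It requires $\Omega(K/\epsilon)$ examples even if some classifier in the class has error zero.
\end{theorem}

\begin{lemma}[Warren's bound \cite{War68}, in the form of \cite{GJ95}]\label{lem:warren}
Any $N\ge1$ polynomials in $s$ real variables, of degree at most $M\ge1$, realize at most $(22NM)^s$ sign vectors in $\{-,0,+\}^N$.
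\end{lemma}

\noindent In particular, for the whole class $\cF(d,p,\Delta)$ we may take
\begin{equation}\label{eq:R}
\log R\le\min\{p,\ d\log(22(p+1)\Delta)\}.
\end{equation}

\section{Sharp sample complexity guarantees for the step size}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Parameter & Objectives & Stated in \cite{Sha25} & This paper & Result\\
\midrule
Step size & polynomial, $\Delta=2$ & $O(H)$ & $O(\log H)$ & Thm.~\ref{thm:poly}\\
Step size & polynomial, $\Delta\ge3$ & $O(H\log\Delta)$ & $\Theta(H\log\Delta)$ & Thm.~\ref{thm:poly}\\
Step size & $\mathrm{poly}(p\Delta)$ pieces & $O(H\log pd\Delta)$ & $\Theta(H\log p\Delta)$ & Cor.~\ref{cor:sharp}\\
Step size & piecewise, large $d$ & $O(H\log pd\Delta)$ & $\Theta(H\log p\Delta+H\min\{p,H\log\Delta\})$ & Cor.~\ref{cor:sharp}\\
Step size & $d=p=\Delta=H$ & $O(H\log H)$ & $\Theta(H^2)$ & Ex.~\ref{ex:false}\\
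Schedule & $d=p=\Delta=H$ & $O(H^2\log H)$ & $\Theta(H^3)$ & Thm.~\ref{thm:multi}\\
\bottomrule
\end{tabular}
\caption{Worst-case sample complexity at constant confidence, in units of $H^2/\epsilon^2$. The same bounds hold for the pseudo-dimension.}
\label{tab}
\end{table}

As in \cite{Sha25}, we fix an instance and count the intervals of step sizes on which its cost is constant. Table \ref{tab} lists the resulting bounds.

\subsection{An upper bound for piecewise polynomial functions}

There are two ways to count. One can list every sequence of pieces that a run might visit, or one can refine the intervals one iteration at a time. Section \ref{sec:lower} will show that the better of the two counts is optimal in high dimension.

\begin{lemma}\label{lem:count}
Let $f\in\cF(d,p,\Delta)$ have at most $R$ pieces. For any starting point and any $t\le H$, the line can be partitioned into at most $2^{6t\Lambda_t^+}$ intervals, possibly single points, on each of which the outcomes of the first $t$ stopping tests do not depend on $\eta$.
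\end{lemma}

\begin{proof}
Fix a sequence of pieces $\sigma_1,\dots,\sigma_t$, which we call an itinerary, and consider the recursion $x_{r+1}=x_r-\eta\nabla f_{\sigma_r}(x_r)$. Since $(\Delta-1)\Delta^{r-1}+1\le\Delta^r$, induction shows that $x_r$ is a polynomial in $\eta$ of degree at most $\Delta^{r-1}$. So for $r\le t$ the polynomials
\begin{equation}\label{eq:tests}
b_1(x_r),\ \dots,\ b_p(x_r),\qquad \|\nabla f_{\sigma_r}(x_r)\|^2-\theta^2
\end{equation}
have degree at most $M=2\Delta^t$. Zero polynomials have constant sign, and we disregard them when taking roots.

\emph{First count.} Over all itineraries there are at most $t(p+1)R^t$ polynomials \eqref{eq:tests}. Their roots divide the line into at most $3t(p+1)R^tM$ intervals on which all their signs are constant. By induction on $r$, these signs determine the true itinerary and the stopping tests. The logarithm of the number of intervals is at most $4t(\lambda+\log R)$.

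\emph{Second count.} Take an interval on which the true $\sigma_1,\dots,\sigma_{r-1}$ are constant. The first $p$ polynomials in \eqref{eq:tests} divide it into at most $2pM+1$ intervals on which $\sigma_r$ is constant. The last polynomial divides each of those into at most $2M+1$ intervals on which the $r$-th stopping test is constant. After $t$ rounds we have at most $(24(p+1)\Delta^{2t})^t$ intervals. The logarithm of this number is at most $6t(\lambda+t\log\Delta)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose the objectives lie in $\cF(d,p,\Delta)$ and have at most $R$ pieces. For every $\cP\subseteq\R_{\ge0}$ we have $\Pdim(\cL)=O(H\Lambda_H^+)$, and
\[
m=O\!\left(\frac{H^2}{\epsilon^2}\Big(H\Lambda^+_H+\log\frac1\delta\Big)\right)
\]
samples give $(\epsilon,\delta)$-uniform convergence.
\end{theorem}

\begin{proof}
For $N$ instances, the common refinement of the partitions in Lemma \ref{lem:count} has at most $N2^{6H\Lambda^+_H}$ intervals. Shattering requires this number to be at least $2^N$, so $N=O(H\Lambda_H^+)$. Now apply Theorem \ref{thm:standard}(a).
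\end{proof}

\subsection{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge11$, $p\ge13$, $\Delta\ge5$, $H\ge32$, $\epsilon<H/400$ and $\delta<1/100$, and let the objectives range over $\cF(d,p,\Delta)$. Every interval of positive length in $\R_{\ge0}$ contains an interval $\cP$ for which $\Pdim(\cL)=\Omega(H\Lambda_H^-)$ and every $(\epsilon,\delta)$-learner needs
\[
\Omega\!\left(\frac{H^2}{\epsilon^2}\Big(H\Lambda^-_H+\log\frac1\delta\Big)\right)
\]
samples. Consequently, uniform convergence needs this many samples for every $\cP$ with nonempty interior.
\end{theorem}

The idea is to store a number $\xi$ as the vector $(\xi,\xi^2,\xi^4,\dots,\xi^{2^{n-1}})$. Every polynomial in $\xi$ of degree below $2^n$ is multilinear in these $n$ coordinates. Hence $n$ boundaries of degree $n$ can read the first $n$ binary digits of $\xi$ at once. If these digits spell the integer $z$, the remaining digits form $\xi'=2^n\xi-z$. The powers $(\xi')^{2^i}$, $i<n$, are again polynomials in $\xi$ of degree below $2^n$. So they need not be recomputed by repeated squaring: one polynomial map, chosen by the piece, produces all of them. Each further iteration therefore reads $n$ new digits.

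We first carry this out in a simple model of computation, and then show that gradient descent can simulate the model.

\begin{definition}
A $(w,k,D)$-program acts on a state $X\in\R^w$. It has at most $k$ test polynomials and at most three instructions. An instruction is either a polynomial map $\R^w\to\R^w$, or a branching instruction, which applies a polynomial map selected by the set of tests that are nonnegative at $X$. All these polynomials have degree at most $D$. On input $\xi$, the program starts at $(\xi,0,\dots,0)$, applies a fixed sequence of its instructions, and outputs $X_1$. Its length is the length of that sequence.

A run is regular if its output is nonzero and no test vanishes when a branching instruction is applied. A family of $N$ programs is independent if for every $\zeta\in\{+,-\}^N$ there is an input $\xi\in[0,1]$ on which all $N$ runs are regular and the outputs have signs $\zeta$.
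\end{definition}

The next lemma chooses which powers of $\xi$ to store, for general $w$ and $D$. Sums may repeat elements.

\begin{lemma}\label{lem:exponents}
Let $w\ge4$ and let $D\ge4$ be a power of two. There is an integer $n_0\ge\frac1{40}\log\binom{w+D}{w}$ such that for each $1\le n\le n_0$ there are a set $\cE\subseteq\{1,\dots,2^n-1\}$, with $1\in\cE$ and $|\cE|\le w$, and an integer $G\ge\sqrt D$ with the following properties.
\begin{enumerate}
\item[(i)] Every integer in $[0,2^n)$ is a sum of at most $D$ elements of $\cE$.
\item[(ii)] Every $e\in\cE$ is a sum of at most $D$ elements of $\cE$, each at most $\lceil e/G\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu=\min\{w,D\}$, $\nu=\max\{w,D\}$, $a=\lfloor\mu/4\rfloor$, $\beta=1+\lfloor\frac12\log(\nu/\mu)\rfloor$ and $B=2^\beta$. Then $aB^2\le\nu$. We take $n_0=a\beta$, which is large enough because
\[
\log\tbinom{w+D}{w}\le\mu\log(6\nu/\mu)\le5\mu\beta\le40a\beta.
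\]
For $n\le n_0$, an integer below $2^n$ has at most $a$ digits in base $B$.

\emph{Case $w\le D$.} Let $\cE$ consist of the powers of $B$ below $2^n$. There are at most $a\le w$ of them. Digit sums are at most $aB\le D$, which gives (i). Let $G$ be the largest power of $B$ not exceeding $D$. As $B\le D$, we have $G^2\ge GB>D$. An element $e\ge G$ is a sum of $G$ copies of $e/G\in\cE$, and an element $e<G$ is a sum of $e$ ones. This gives (ii).

\emph{Case $w>D$.} Let $\cE$ consist of the integers $c2^i<2^n$ with $1\le c<B$ and $i\ge0$. Then $|\cE|\le Bn\le aB^2\le w$. Each nonzero digit in base $B$ contributes one element of $\cE$, which gives (i). Take $G=D$ and $e=c2^i\in\cE$. If $2^i\ge D$, then $e$ is a sum of $D$ copies of $e/D\in\cE$. Otherwise $e<BD$, and we write $e$ as a sum of $D$ integers equal to $\lfloor e/D\rfloor$ or $\lceil e/D\rceil$. The nonzero ones are at most $\min\{B,e\}$, so they lie in $\cE$.
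\end{proof}

\begin{lemma}\label{lem:programs}
For integers $w,D,\tau\ge4$ and $k\ge1$, there is an independent family of
\[
\Omega\Big(\tau\Big(\log((k+1)D)+\min\Big\{k,\ \log\tbinom{w+D}{w},\ \tau\log D\Big\}\Big)\Big)
\]
$(w,k,D)$-programs of length at most $\tau$. The family has at least two members.
\end{lemma}

\begin{proof}
Changing $w$ or $D$ by a constant factor changes $\log\binom{w+D}{w}$ by at most a constant factor, so we may assume that $D$ is a power of two. We build three families and take the largest.

\emph{Family A.} Let $n=\min\{k,n_0,\lfloor(\tau\log D)/8\rfloor\}\ge1$, and take $\cE$ and $G$ from Lemma \ref{lem:exponents}. Use one coordinate $X_e$ for each $e\in\cE$, and say that $X$ \emph{encodes} $\xi$ if $X_e=\xi^e$ for all $e\in\cE$. By (i), every univariate polynomial $g$ of degree below $2^n$ has a \emph{lift}: a polynomial in $X$ of degree at most $D$ that equals $g(\xi)$ whenever $X$ encodes $\xi$.

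The tests are lifts of
\[
g_j(\xi)=\prod_{l=1}^{2^j-1}(\xi-l2^{-j}),\qquad j=1,\dots,n.
\]
Let $\xi\in(0,1)$ not be a dyadic rational. Then $g_j(\xi)\neq0$, and the product has $2^j-1-\lfloor2^j\xi\rfloor$ negative factors. So $g_j(\xi)>0$ exactly when the $j$-th binary digit of $\xi$ is $1$. We use the following instructions.
\begin{itemize}
\item \textsc{prepare} replaces each $X_e$ by the product of the coordinates indexed by the summands in (ii). After $r$ applications to the initial state, $X_e=\xi^e$ for all $e\in\cE$ with $e\le G^r$. So the state encodes $\xi$ after $\lceil2n/\log D\rceil\le\tau/4+1$ applications.
\item \textsc{shift} branches. It reads the test outcomes as the binary digits of an integer $z<2^n$, most significant first, and replaces each $X_e$ by the lift of $\xi\mapsto(2^n\xi-z)^e$. This lift exists since $e<2^n$. The instruction turns the encoding of a non-dyadic $\xi\in(0,1)$ into the encoding of the fractional part of $2^n\xi$.
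\item \textsc{output}$_j$ replaces $X_1$ by the lift of $g_j$.
\end{itemize}
For $0\le r<\lfloor\tau/2\rfloor$ and $1\le j\le n$, program $(r,j)$ prepares the encoding, shifts $r$ times and applies \textsc{output}$_j$. Its length is at most $3\tau/4+1\le\tau$. On a non-dyadic input its run is regular, and its output is positive exactly when digit $rn+j$ of the input is $1$. These $n\lfloor\tau/2\rfloor$ programs are therefore independent.

\emph{Family B.} Let $n=\lfloor\log(k+1)\rfloor$ and use the tests $X_1-l2^{-n}$ for $0<l<2^n$. For $X_1\in(0,1)$ they determine $z=\lfloor2^nX_1\rfloor$. For $0\le r<\tau$ and $1\le j\le n$, program $(r,j)$ applies $X_1\gets2^nX_1-z$ a total of $r$ times, and then sets $X_1=\pm1$ according to the $j$-th digit of the current $z$. As before, this gives $n\tau$ independent programs.

\emph{Family C.} Let $\Ch_K$ be the Chebyshev polynomial, so that $\Ch_K(\cos\phi)=\cos K\phi$. For $0\le r\le\tau-2$ and $0\le j<\log D$, program $(r,j)$ applies $X_1\gets2X_1-1$, then $\Ch_D$ a total of $r$ times, and then $\Ch_{2^j}$. The outputs are the first $(\tau-1)\log D$ points of the orbit of $2\xi-1$ under $\Ch_2$. This map sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$, so all sequences of nonzero signs occur.
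\end{proof}

An instruction need not be a gradient map. To simulate it, we keep two copies of the state space and move the state back and forth between them. With Section \ref{sec:multi} in mind, we allow a separate step size $\eta_t$ in each iteration $t$.

\begin{lemma}\label{lem:simulate}
Take $N$ independent $(w,k,D)$-programs of length at most $\tau$, with $D\ge1$, and integers $s\ge1$ and $s+\tau+2\le T_1<T_2\le H$. For every sufficiently small $\gamma>0$ there are instances $\pi_{ij}^+,\pi_{ij}^-$, for $i\le s$ and $j\le N$, with objectives in $\cF(2w+3,2k+11,D+1)$, such that the following hold.
\begin{enumerate}
\item[(a)] Under every schedule in $[1,1+\gamma]^H$, one of $\pi^+_{ij},\pi^-_{ij}$ costs $T_1$ and the other costs $T_2$.
\item[(b)] For every $\zeta\in\{+,-\}^{s\times N}$ there are $\eta_1,\dots,\eta_s\in[1,1+\gamma]$ such that all $\pi_{ij}^{\zeta_{ij}}$ cost $T_1$, for any choice of the later step sizes in $[1,1+\gamma]$.
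\end{enumerate}
The same holds with $[1,1+\gamma]$ replaced by $[\eta_0,\eta_0(1+\gamma)]$ for any $\eta_0>0$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$. The variables are $X,Z\in\R^w$ and three scalars $c,u,y$. The boundaries $c-1,\dots,c-10$ define eleven modes $q=0,\dots,10$, with mode $q$ containing $q\le c<q+1$. On the \emph{halting} pieces we put $f=0$. On all other pieces in mode $q$ we put
\[
f=\tfrac12c^2-\tfrac{11}2(c-q)^2+2\theta y+h(X,Z,u).
\]
The table specifies the modes. Here $F$ ranges over the instructions of program $j$, so there are at most $5+2\cdot3=11$ of them.
\begin{center}
\begin{tabular}{ll}
\toprule
Mode & Definition\\
\midrule
\textsc{wait} & $h=0$\\
\textsc{read} & $h=u^2/2$\\
\textsc{load} & $h=-uX_1$\\
$F$ from $X$ to $Z$ & $h=\|X\|^2/2-\langle Z,F(X)\rangle$\\
$F$ from $Z$ to $X$ & $h=\|Z\|^2/2-\langle X,F(Z)\rangle$\\
\textsc{decide} & halting if $o\ge0$ (for $\pi^+_{ij}$) or if $o<0$ (for $\pi^-_{ij}$), and otherwise $h=0$\\
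\textsc{halt} & halting\\
\bottomrule
\end{tabular}
\end{center}
The variable $o$ is $X_1$ if program $j$ has even length and $Z_1$ if it has odd length. The remaining boundaries are $o$ and the tests of the program, evaluated at $X$ and at $Z$. This gives at most $2k+11$ boundaries and degree at most $D+1$. Because of the term $2\theta y$, the algorithm stops exactly when it reaches a halting piece.

\emph{The sequence of modes.} Let $q_i$ be \textsc{read} and $q_{i+1}$ be \textsc{load}. Let $q_{i+2},q_{i+3},\dots$ be the instructions of program $j$ in order, alternating in direction and starting from $X$ to $Z$. These end before time $T_1$. Let $q_{T_1}$ be \textsc{decide}, let $q_{T_2}$ be \textsc{halt}, and let all other $q_t$ be \textsc{wait}. Both instances start from
\[
X=Z=0,\qquad y=0,\qquad u=-1/\gamma,\qquad c=\sum_{t=1}^{T_2}q_t11^{1-t}+\tfrac12\,11^{1-T_2}.
\]
Until the algorithm stops, the update of $c$ involves no other variable. With unit step size it is $c\gets11(c-q)$, so $c$ lies in the open interval $(q_t,q_t+1)$ at time $t$. By continuity, the same is true under every schedule in $[1,1+\gamma]^H$ if $\gamma$ is small. The two instances have identical iterates up to time $T_1$. At that time exactly one of them stops, and the other stops at time $T_2$. This proves (a).

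\emph{The computation.} Let $\xi_i$ be an input on which the programs run regularly with output signs $(\zeta_{ij})_j$, and set $\eta_i=1+\gamma\xi_i$. After \textsc{read} we have $u=(\eta_i-1)/\gamma=\xi_i$. After \textsc{load} we have $X=(\eta_{i+1}\xi_i,0,\dots,0)$ and $Z=0$. A step in the mode ``$F$ from $X$ to $Z$'' is
\[
(X,Z)\ \mapsto\ \big((1-\eta_t)X+\eta_tJ(X)^{\top}Z,\ \ Z+\eta_tF(X)\big),
\]
where $J$ is the Jacobian of the selected polynomial map. When $\eta_t=1$ it sends $(X,0)$ to $(0,F(X))$. By regularity, this step is continuous in $(X,Z,\eta_t)$ when $X$ is near the corresponding state of the program's run. The other direction is symmetric, and \textsc{wait} leaves $X$ and $Z$ unchanged. So as $\gamma\to0$, the value of $o$ at time $T_1$ tends to the output of program $j$ on $\xi_i$, uniformly in the other step sizes. That output is nonzero with sign $\zeta_{ij}$. There are finitely many choices of $i,j,\zeta$, so (b) holds for all small $\gamma$.

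For the last claim, divide every term of $f$ except $2\theta y$ by $\eta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:programs} with $w=\lfloor(d-3)/2\rfloor$, $k=\lfloor(p-11)/2\rfloor$, $D=\Delta-1$ and $\tau=\lfloor H/8\rfloor$. It gives $N=\Omega(H\Lambda_H^-)$ independent programs. Apply Lemma \ref{lem:simulate} with $s=1$, $T_1=\lfloor H/2\rfloor$ and $T_2=H$, choosing $\cP=[\eta_0,\eta_0(1+\gamma)]$ inside the given interval. After adding unused variables and constant boundaries, the objectives lie in $\cF(d,p,\Delta)$. The instances $\pi_{1j}^+$ are shattered, so $\Pdim(\cL)\ge N$.

View $\pi^\pm_{1j}$ as the example $j$ with label $\pm$. By (a), each $\eta\in\cP$ defines a classifier, which assigns to $j$ the label of the instance that costs $T_1$. For every distribution on these $2N$ instances,
\begin{equation}\label{eq:reduction}
\bar\ell(\eta)=T_1+(T_2-T_1)\,\mathrm{err}(\eta),
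\end{equation}
where $\mathrm{err}$ is the classification error. By (b), all $2^N$ classifiers arise. An $(\epsilon,\delta)$-learner thus learns a class of VC dimension $N$ to excess error $2\epsilon/H$, and Theorem \ref{thm:standard}(b) gives the bound. Uniform convergence on any superset of $\cP$ yields a $(2\epsilon,\delta)$-learner on $\cP$, to which the same argument applies.
\end{proof}

\begin{corollary}\label{cor:sharp}
In the parameter range of Theorem \ref{thm:lower}, the sample complexities of uniform convergence and of learning, in the worst case over $\cP$, satisfy the following.
\begin{enumerate}
\item[(i)] For objectives with at most $(p\Delta)^c$ pieces, where $c\ge3$ is fixed, they are
$\Theta_c\big(\frac{H^2}{\epsilon^2}(H\log(p\Delta)+\log\frac1\delta)\big)$ for every $d$. This covers all of $\cF(d,p,\Delta)$ when $d$ is fixed.
\item[(ii)] For $\cF(d,p,\Delta)$ with $\binom{d+\Delta}{d}\ge\min\{2^p,\Delta^H\}$, they are
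\[
\Theta\!\left(\frac{H^2}{\epsilon^2}\Big(H\log(p\Delta)+H\min\{p,H\log\Delta\}+\log\frac1\delta\Big)\right).
\]
\item[(iii)] For $\cF(d,p,\Delta)$ with $\Delta\ge d$, they are within a factor $O(\log(p\Delta))$ of $\frac{H^2}{\epsilon^2}(H\min\{p,d,H\}+\log\frac1\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $\Lambda_H^+=O(c\lambda)$. For the lower bound, use only Families B and C. They give $\Omega(H\lambda)$ programs, and the resulting objectives have at most $22(k+1)^2\le p^3$ pieces. The claim about fixed $d$ follows from \eqref{eq:R}. In (ii), \eqref{eq:R} gives $\Lambda_H^+\le\lambda+\min\{p,H\log\Delta\}=\Lambda_H^-$. In (iii), $\binom{d+\Delta}{d}\ge2^d$ gives $\Lambda_H^-\ge\min\{p,d,H\}$, while \eqref{eq:R} gives $\Lambda_H^+=O(\lambda\min\{p,d,H\})$.
\end{proof}

\begin{example}\label{ex:false}\normalfont
Let $d=p=\Delta=H$ and fix $\delta<1/100$. By Corollary \ref{cor:sharp}(ii), the sample complexity is $\Theta(H^4/\epsilon^2)$. Theorem 3.2 of \cite{Sha25} would give $O(H^3\log H/\epsilon^2)$, so it fails as stated. The inductive step of its proof allows $pd\Delta$ new breakpoints in each existing interval. However, the equations $b_k(x_t(\eta))=0$ can have degree exponential in $t$, and Family A shows that exponentially many roots can reappear in the new intervals, iteration after iteration. Theorem \ref{thm:upper} proves the stated bound whenever $R$ is polynomial in $pd\Delta$. It also confirms the rate $O(H^3/\epsilon^2)$ when $p,d,\Delta$ are treated as constants.

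The failure persists for $C^1$ objectives. Let $\chi_1$ be the $C^1$ function that is $0$ on $(-\infty,-1]$, is $1$ on $[1,\infty)$ and is cubic in between, and let $\chi_0=1-\chi_1$. Replace each objective from Lemma \ref{lem:simulate} by
\[
\tilde f=\sum_{\sigma\in\{0,1\}^p}f_\sigma\prod_{k=1}^p\chi_{\sigma_k}(b_k/\rho).
\]
This function is $C^1$ and lies in $\cF(d,2p,(3p+1)\Delta)$. Consider the finitely many iterates produced by the $2^N$ step sizes in Lemma \ref{lem:simulate}(b), up to stopping. At each of them, the polynomial $f_\sigma$ is selected by boundaries that do not vanish there. So for small $\rho>0$ we have $\tilde f=f$ near all these iterates, and the costs do not change. Applying \eqref{eq:reduction} to these step sizes shows that uniform convergence still needs $\Omega(H^4/\epsilon^2)$ samples. The dimension, the degree and the number of boundaries remain polynomial in $H$.
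\end{example}

\subsection{Polynomial functions}

Theorem \ref{thm:lower} and the constructions of \cite[Theorem L.2]{Sha26} rely on boundaries. We now show that the cubic dependence on $H$ is already present without them.

\begin{theorem}\label{thm:poly}
Let the objectives be the polynomials of degree at most $\Delta$ in $d\ge2$ variables. Let $H\ge10$ and let $\cP$ have nonempty interior. If $\Delta=2$, then $\Pdim(\cL)=O(\log H)$. If $\Delta\ge3$, then $\Pdim(\cL)=\Theta(H\log\Delta)$, and $(\epsilon,\delta)$-uniform convergence needs $\Omega(H^3\log\Delta/\epsilon^2)$ samples whenever $\epsilon/H$ and $\delta$ are below an absolute constant.
\end{theorem}

\begin{proof}
If $\Delta=2$, then $x_t$ has degree below $t$ in $\eta$. The cost of an instance is therefore constant on each of $O(H^2)$ intervals, and the argument of Theorem \ref{thm:upper} gives the first claim.

Let $\Delta\ge3$. The upper bound is Theorem \ref{thm:upper} with $p=0$ and $R=1$. For the lower bound, rescaling the variables and the objective lets us assume that $\theta=1$ and that $1$ is interior to $\cP$.

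\emph{A cubic with arbitrary itineraries.} For $A\ge100$, let $h_A$ be a cubic with $h_A'(y)=y-A(y^2-1)$. Its gradient step is $y\mapsto(1-\eta)y+\eta A(y^2-1)$. Let $\eta\in[\frac12,\frac32]$. On each of the intervals $J_\pm=[\pm1-10/A,\pm1+10/A]$ this map is strictly monotone, with one endpoint value below $-2$ and the other above $2$. Iterating the inverse branches, we obtain for any finite sign sequence an orbit that visits $J_+$ and $J_-$ in that order and whose first point depends continuously on $\eta$.

\emph{A clock.} Fix $t\le H$. Take $A=100$, $\eta=1$, and an orbit $y_1,\dots,y_{H+1}$ whose signs alternate except that $y_t$ and $y_{t+1}$ have the same sign. Then $|h_{100}'(y_r)|=|y_r-y_{r+1}|$ is at most $0.2$ for $r=t$ and at least $1.8$ for the other $r\le H$. Choose $\gamma\in(0,\frac1{10}]$ so that, for every $t$ and every $|\eta-1|\le\gamma$, the derivatives along the orbit from the same $y_1$ have absolute value below $\frac12$ at time $t$ and above $1$ at the other times.

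Run gradient descent on $\varphi(x)+h_{100}(y)$ from $(x_1,y_1)$, and suppose that $x_t$ and $x_{t+1}$ each lie within $\frac15$ of $\{-1,1\}$. Since $\varphi'(x_t)=(x_t-x_{t+1})/\eta$, the cost is $t$ if their signs agree and $H$ if they differ. We will find $\kappa=\Omega(\log\Delta)$ univariate instances $(x_1^{(j)},\varphi_j)$ with the following property:
\begin{equation}\label{eq:itin}
\text{for all $\zeta_{t,j}\in\{\pm1\}$, some $|\eta-1|\le\gamma$ gives $|x_t^{(j)}-\zeta_{t,j}|\le\tfrac15$ for all $j$ and all $4\le t\le H$.}
\end{equation}
Combining each of them with the clocks for $4\le t\le H/2$ yields $N=\Omega(H\log\Delta)$ instances, whose costs can be set to $t$ or to $H$ independently.

\emph{Case $\Delta<10$.} Take $\kappa=1$, $\varphi=h_A$ with $A=\max\{100,5/\gamma\}$, and $x_1=-\sqrt{1+1/A}$. Then $x_2=1+(\eta-1)(1-x_1)$ with $1-x_1>2$. As $\eta$ goes from $1-5/A$ to $1+5/A$, the point $x_2$ moves from below $J_+$ to above $J_+$. By the intermediate value theorem, it meets the continuously varying point of $J_+$ whose orbit has the required signs. This gives \eqref{eq:itin}.

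\emph{Case $\Delta\ge10$.} Let $K=8^\kappa$ be the largest power of $8$ not exceeding $\Delta-2$. For $0\le j<\kappa$ and a large number $L$, set
\[
\varphi_j'(x)=x-\Ch_K(x)\Big(1+\frac{x}{8^jL}\Big),\qquad x_1^{(j)}=-8^jL .
\]
With $\eta=1+\xi/L$ and $\xi\in[0,1/K]$, we get $x_2^{(j)}=8^j\xi$. Since $4$ divides $K$, for $t\ge3$ we have
\[
\lim_{L\to\infty}x_t^{(j)}=\Ch_{K^{t-2}}(8^j\xi)=\cos(\pi\omega_{t,j}(\xi)),\qquad
\omega_{t,j}(\xi)=\frac{K^{t-2}}{\pi}\arcsin(8^j\xi).
\]
The derivative of $\omega_{t,j}$ lies between $1$ and $1.01$ times $8^{\kappa(t-2)+j}/\pi$. Order the functions with $4\le t\le H$ by this exponent. Each has derivative at least $7$ times that of the previous one, and the range of the first has length at least $K/\pi>7/3$. A closed interval of length $7/3$ contains $[l-\frac16,l+\frac16]$ for an integer $l$ of either prescribed parity. Restrict $\xi$ to the preimage of this subinterval. On that preimage, the range of the next function has length at least $7/3$, so we can continue. We end with a value of $\xi$ for which every limit is within $1-\cos(\pi/6)<\frac15$ of $\zeta_{t,j}$. There are finitely many sign arrays, so a single large $L$ gives \eqref{eq:itin}.

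\emph{Sample complexity.} Let $\cD$ be uniform on the $N\ge2$ instances, and let $W$ be the $\ell_1$ distance between $\cD$ and the empirical distribution of $m$ samples. Take one step size that costs $H$ exactly on the oversampled instances, and another that costs $H$ exactly on the remaining ones. Their signed estimation errors differ by at least $HW/2$, so one of the errors is at least $HW/4$ in absolute value. Standard binomial estimates give $\mathbb EW=\Omega(\min\{1,\sqrt{N/m}\})$ and $\mathbb EW^2\le\min\{4,N/m\}$. By the Paley--Zygmund inequality, $W=\Omega(\min\{1,\sqrt{N/m}\})$ with constant probability. Hence $m=\Omega(NH^2/\epsilon^2)$ is necessary.
\end{proof}

\section{Tuning schedules and multiple hyperparameters}\label{sec:multi}

Now let $\alpha\in\cP\subseteq\R^s$ be a vector of hyperparameters, and let $\cL$ be the corresponding class of cost functions. Our main example is the schedule $\eta_t=\alpha_{\min\{t,s\}}$. It is a constant step size when $s=1$ and an arbitrary schedule when $s=H$.

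\begin{theorem}\label{thm:multi}
Let $1\le s\le H$. Suppose each $\eta_t$ is an affine function of $\alpha\in\cP\subseteq\R^s$, and the objectives lie in $\cF(d,p,\Delta)$ and have at most $R$ pieces. Then $\Pdim(\cL)=O(sH\Lambda_H^+)$, and $O(\frac{H^2}{\epsilon^2}(sH\Lambda_H^++\log\frac1\delta))$ samples give $(\epsilon,\delta)$-uniform convergence.

Conversely, take the schedule $\eta_t=\alpha_{\min\{t,s\}}$, the whole class $\cF(d,p,\Delta)$, and parameters as in Theorem \ref{thm:lower}. For $\cP=[1,1+\gamma]^s$ with $\gamma>0$ small enough, $\Pdim(\cL)=\Omega(sH\Lambda_H^-)$ and every $(\epsilon,\delta)$-learner needs $\Omega(\frac{H^2}{\epsilon^2}(sH\Lambda_H^-+\log\frac1\delta))$ samples.
\end{theorem}

\begin{proof}
For a fixed itinerary, $x_r$ is a polynomial in $\alpha$ of degree at most $\Delta^{r-1}$, as in Lemma \ref{lem:count}. So the polynomials \eqref{eq:tests} have degree at most $M=2\Delta^H$. Suppose that $N$ instances are shattered. Applying Lemma \ref{lem:warren} to the polynomials of all their itineraries gives
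\[
2^N\le\big(22NH(p+1)R^HM\big)^s.
\]
For a second bound, partition $\cP$ in $H$ rounds. At the start of round $r$, the first $r-1$ pieces of all $N$ itineraries are constant on each part. Split each part by the signs of the $Np$ boundary polynomials at time $r$, and then by the signs of the $N$ stopping polynomials. All costs are constant on the final parts, so Lemma \ref{lem:warren} gives
\[
2^N\le\big(22N(p+1)M\big)^{2sH}.
\]
For $a,b\ge1$, the inequality $N\le a\log(bN)$ implies $N=O(a\log(2ab))$. As $s\le H$, the two displays give $N=O(sH(\lambda+\log R))$ and $N=O(sH(\lambda+H\log\Delta))$. Theorem \ref{thm:standard}(a) completes the upper bound.

For the lower bound, repeat the proof of Theorem \ref{thm:lower}, using Lemma \ref{lem:simulate} with $\min\{s,\lfloor H/8\rfloor\}\ge s/16$ in place of $s=1$. This gives $\Omega(sH\Lambda_H^-)$ pairs of instances. They satisfy \eqref{eq:reduction}, and all classifiers on them arise.
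\end{proof}

\noindent Thus Corollary \ref{cor:sharp} holds for schedules, with every term other than $\log\frac1\delta$ multiplied by $s$. For $s=d=p=\Delta=H$ we obtain $\Theta(H^5/\epsilon^2)$, so Theorem 4.1 of \cite{Sha25} needs the same correction as its Theorem 3.2.

The upper bound uses only the degree bound on $x_r$. This degree bound still holds if the starting point is affine in $\alpha$, as it is for an initialization scale. It also holds for the momentum updates $y_{r+1}=\mu y_r-\eta\nabla f(x_r)$ and $x_{r+1}=x_r+y_{r+1}$, with $y_1=0$ and $\alpha=(\eta,\mu)$, by simultaneous induction on $x_r$ and $y_r$. So the upper bound covers these hyperparameters too.

\section{Beyond the worst-case horizon}

The cap $H$ is usually chosen generously, and a good step size may finish long before it. Uniform convergence cannot benefit from this, because it must also estimate the cost of slow step sizes. A learner can: by Lemma \ref{lem:count}, the event that a run stops within $t$ iterations has a complexity that depends on $t$ and not on $H$.

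Let $S_\eta(t)=\Pr_{\pi\sim\cD}[\ell(\eta,\pi)>t]$, so that $\bar\ell(\eta)=1+\sum_{t=1}^{H-1}S_\eta(t)$. Let $\hat S_\eta(t)$ be the corresponding frequency among $m$ samples, and define
\[
v_t=\frac4m\Big(6t\Lambda_t^++\ln\frac{16mt(t+1)}{\delta}\Big),\qquad
U_\eta(t)=\min_{1\le r\le t}\Big(\sqrt{\hat S_\eta(r)}+\sqrt{v_r}\Big)^2 .
\]
Our learner returns a step size $\hat\eta\in\cP$ that minimizes $\sum_{t=1}^{H-1}U_\eta(t)$. The minimum is attained, since the sum takes finitely many values.

\begin{theorem}\label{thm:adaptive}
Under the assumptions of Theorem \ref{thm:upper}, with probability at least $1-\delta$, for all $\eta\in\cP$ and all integers $1\le T\le H$,
\[
\bar\ell(\hat\eta)\le\bar\ell(\eta)+4\sum_{t=1}^{T-1}\sqrt{v_tS_\eta(t)}+2HS_\eta(T)+8Hv_T .
\]
In particular, let $\epsilon\le H$ and suppose that an optimal step size costs at most $T$ with probability at least $1-\epsilon/(4H)$. Then the learner, which is not given $T$, is $\epsilon$-optimal with probability at least $1-\delta$ after
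\[
m=O\!\left(\Big(\frac{T^2}{\epsilon^2}+\frac H\epsilon\Big)\Big(T\Lambda_T^++\log\frac{H}{\epsilon\delta}\Big)\right)
\]
samples.
\end{theorem}

\begin{proof}
We use the relative deviation bounds of Vapnik and Chervonenkis, as stated in \cite[Theorem 5.1]{BBL05}. Suppose a class of events induces at most $\Gamma$ subsets on any $2m$ points, and put $v=\frac4m\ln(4\Gamma/\delta')$. Write $S$ and $\hat S$ for the true and empirical probabilities of an event. Then each of the inequalities $S-\hat S\le\sqrt{vS}$ and $\hat S-S\le\sqrt{v\hat S}$ holds for the whole class with probability at least $1-\delta'$. Dividing by $\sqrt S+\sqrt{\hat S}$ shows that together they imply $|\sqrt S-\sqrt{\hat S}|\le\sqrt v$.

For $t<H$, the event $\ell(\eta,\pi)>t$ is determined by the first $t$ stopping tests. By Lemma \ref{lem:count}, we may take $\Gamma=2m\,2^{6t\Lambda_t^+}$ for these events. Put $\delta'=\delta/(2t(t+1))$ and take a union bound over $t$. With probability at least $1-\delta$,
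\[
\Big|\sqrt{S_\eta(t)}-\sqrt{\hat S_\eta(t)}\Big|\le\sqrt{v_t}\qquad\text{for all }\eta\in\cP\text{ and }t<H.
\]
Assume this event. Since $S_\eta$ is nonincreasing, $S_\eta(t)\le U_\eta(t)$ for all $\eta$ and $t$. By the choice of $\hat\eta$, it follows that $\bar\ell(\hat\eta)\le1+\sum_{t<H}U_\eta(t)$ for every $\eta$. For $t<T$, taking $r=t$ in the minimum gives
\[
U_\eta(t)\le\Big(\sqrt{S_\eta(t)}+2\sqrt{v_t}\Big)^2\le S_\eta(t)+4\sqrt{v_tS_\eta(t)}+4v_T .
\]
For $T\le t<H$, taking $r=T$ gives $U_\eta(t)\le2S_\eta(T)+8v_T$. Summing over $t$ proves the first claim.

For the second claim, the excess cost is at most $4T\sqrt{v_T}+\epsilon/2+8Hv_T$. This is at most $\epsilon$ once $1/v_T\ge256T^2/\epsilon^2+32H/\epsilon$. Since $v_T=O((T\Lambda_T^++\log(m/\delta))/m)$, the stated number of samples is enough.
\end{proof}

\noindent With $T=H$ we recover the learning guarantee of Theorem \ref{thm:upper}, with $\log\frac{H}{\epsilon\delta}$ in place of $\log\frac1\delta$. For smaller $T$ the gain is polynomial. For example, for a fixed class of objectives, constant $\epsilon$ and $T=\sqrt H$, the bound falls from $H^3$ to $H^{3/2}$. Both terms of the new bound are necessary.

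\begin{theorem}\label{thm:adaptive-lower}
Let $d\ge11$, $p\ge13$, $\Delta\ge5$, $32\le T\le H$, $\epsilon<T/400$ and $\delta<1/100$. There is an interval $\cP$ on which every $(\epsilon,\delta)$-learner for $\cF(d,p,\Delta)$ needs
\[
\Omega\!\left(\Big(\frac{T^2}{\epsilon^2}+\frac H\epsilon\Big)T\Lambda_T^-\right)
\]
samples, even if it is promised that an optimal step size costs at most $T$ almost surely.
\end{theorem}

\begin{proof}
Take $w,k,D$ as in the proof of Theorem \ref{thm:lower} and $\tau=\lfloor T/8\rfloor$. Lemma \ref{lem:programs} gives $N=\Omega(T\Lambda_T^-)$ independent programs. We apply Lemma \ref{lem:simulate} twice, with $s=1$, $T_1=\lfloor T/2\rfloor$ and the same small $\gamma$.

First let $T_2=T$. All costs are then at most $T$, so the promise holds for every distribution on the instances. By \eqref{eq:reduction} and the first bound of Theorem \ref{thm:standard}(b), $\Omega(NT^2/\epsilon^2)$ samples are needed.

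Next let $T_2=H$, and consider the distributions for which some classifier has error zero. The corresponding step size is optimal and costs $T_1$ almost surely, so the promise holds again. By \eqref{eq:reduction} and the second bound of Theorem \ref{thm:standard}(b), $\Omega(NH/\epsilon)$ samples are needed.
\end{proof}

\section{Conclusion}

The sample complexity of tuning gradient descent depends on the number of pieces of the objective, which can be exponential in the number of boundaries. We have determined it up to constant factors for objectives with polynomially many pieces, and for unrestricted objectives in high dimension. We have also shown that the cubic dependence on the iteration cap can be moved onto the running time of the best step size.

Some questions remain. When $\Delta$ is constant and $p$ and $d$ are of order $H$, our pseudo-dimension bounds for the step size are $\Omega(H\log H)$ and $O(H^2)$, and we do not close this gap. The objectives built from Family A have very large coefficients and exponentially long descriptions, so they do not settle the question for the losses of standard neural networks. We have not treated the Pfaffian objectives of \cite{Sha25}.

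\appendix
\section{Additional related work}\label{app:related}

\emph{Data-driven tuning.} Jiao, Liu and Chen \cite{JLC24} extend the convex analysis of \cite{GR17} to conjugate gradient methods, and Goyal et al.\ \cite{GRRP26} study gradient descent with Langevin updates. The papers \cite{LNN26,NN26} prove upper and lower bounds for losses defined through an exact inner optimization, where there is no iteration count. Besides the results quoted in the introduction, \cite{Sha26} shows that minimizing the empirical cost over one step size is NP-hard, and gives an $\Omega(H/\log H)$ capacity bound for a ReLU model with one weight. Our results concern the number of samples only.

\emph{Counting arguments.} The first count in Lemma \ref{lem:count} follows Goldberg and Jerrum \cite{GJ95}. The second follows the layer-by-layer argument of Bartlett, Maiorov and Meir \cite{BMM98}. The bound on the degree of the iterates is from \cite{Sha25}.

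\emph{Lower bound techniques.} Family B is the usual bit extraction \cite{BMM98,BHLM19}, and Family C is the classical use of a chaotic quadratic map, as in \cite{KS98}. Expanding gradient maps, and a coordinate that keeps track of the current stage, appear in \cite{Sha26}. Writing a univariate polynomial as a multilinear polynomial in $\xi,\xi^2,\xi^4,\dots$ is standard in algebraic complexity; see for example \cite{Koi10}. What Family A adds is the renewal of this whole representation in a single step after each block of digits.

\emph{Configuration with runtime caps.} Weisz, Gy\"orgy and Szepesv\'ari \cite{WGS18} give guarantees in terms of the optimal running time for finite sets of configurations. Balcan, Sandholm and Vitercik \cite{BSV20} treat infinite sets with piecewise-constant costs, and already use the fact that a smaller cap yields fewer regions of parameters. Both papers relax the objective by truncating a fixed fraction of the slowest runs, because rare slow runs are hard to detect. Theorem \ref{thm:adaptive} keeps the expected cost up to the cap $H$, and Theorem \ref{thm:adaptive-lower} shows that the term linear in $H$ is the price of doing so. Minimizing an upper confidence bound over nested classes is the familiar principle of structural risk minimization.

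\end{document}
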